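\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bx}{\bar x}
\newcommand{\bs}{\bar\sigma}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title[Global Triality Theory for Quartic Optimization]{On the Global Triality Theory for Quartic Polynomial Optimization: The Largest Local Minimum and Maximum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The double-min and double-max dualities of triality theory have long been said to identify the largest local minimum and the largest local maximum of a quartic problem, although the triality theorem proves only local statements. This paper determines when the global statements are true, with no nondegeneracy assumption. For double wells with arbitrary quadratic coupling, a max-min duality is proved: on an explicit convex set, the canonical dual function bounds every local minimum from above. Hence a double-min point is unique, is the highest local minimizer, and is found by one semidefinite program. For $n$ semidefinite quadratic measures in $n$ variables, the double-min duality identifies the largest local minimum for all weights and data if and only if $n\le2$ or every measure has rank one. For $n\ge3$ it fails to do so for generic measures. The double-max duality is global in all cases. Three examples illustrate the results.
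\end{abstract}

\maketitle

\section{Introduction and Motivation}

Triality theory grew out of the work of Gao and Strang \cite{GS} and Gao \cite{Gao} on nonconvex variational problems. It sorts the critical points of a primal function and its canonical dual by the sign of a matrix $G$. If $G$ is positive semidefinite, a min-max duality certifies the global minimum. If $G$ is negative definite, the double-min and double-max dualities match local extrema of the two functions.

Early versions of the last two statements met with counterexamples; see \cite{Z} for an account. For quartic polynomials with nondegenerate critical points, Gao and Wu \cite{GW} proved the double-max duality in all dimensions, and the double-min duality when the primal and dual dimensions agree. More general energies were treated in \cite{CG,GW2}, and Z\u alinescu \cite{Z} gave a careful second-order analysis.

These results concern unspecified small neighborhoods of one critical point. The intended use is stronger: the two dualities are said to locate the \emph{largest} local minimum and maximum (see the abstract and Section 2 of \cite{GW}, \cite[Remark 1]{GW2} and \cite[Section 2.4]{GRL}). That claim compares distant critical points, so it does not follow from the Hessians at one of them. Global information is available for a single positive definite quadratic measure \cite{MG,XSFX}. In that case Xia, Sheu, Fang and Xing \cite{XSFX} showed that there is at most one local maximizer and at most one local non-global minimizer. With a single measure, however, the double-min duality can hold in full only in one variable.

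The purpose of this paper is to replace the local triality theorem of \cite{GW} by a global one and to find the limits of its validity. Section 2 reviews the theory and states the problem. Section 3 proves the global double-min duality for coupled double wells. Section 4 shows that the double-max duality is always global, and classifies the semidefinite measures for which the double-min duality is global. Examples are given in Section 5. Two lemmas are proved in the Appendix, which is followed by concluding remarks.

\section{Triality Theory: A Brief Review and the Global Problem}

The problem of \cite{GW} is to find the extrema on $\R^n$ of
\begin{equation}\label{orig}
\Pi(x)=\frac12\sum_{k=1}^m\beta_k\Big(\frac12x^TB^kx-d_k\Big)^2+\frac12x^TAx-f^Tx ,
\end{equation}
where $A$ and the $B^k$ are symmetric and the weights $\beta_k$ are positive. Replace $A$ by $A-\sum_k\beta_kd_kB^k$, then replace $B^k$ by $\sqrt{\beta_k}B^k$, and drop a constant. This only changes the dual variable affinely. \emph{Unless weights are mentioned, we therefore take $\beta_k=1$ and $d_k=0$.} Put
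\[
\Lambda(x)=\big(\tfrac12x^TB^kx\big)_{k=1}^m,\quad B(\sigma)=\sum_k\sigma_kB^k,\quad G(\sigma)=A+B(\sigma),\quad F(x)=[B^1x,\dots,B^mx].
\]
The components of $\Lambda$ are the quadratic measures. Note that $F(x)s=B(s)x$. We write $X,Y,\Sigma$ for the diagonal matrices with diagonals $x,y,\sigma$. The total complementary function is
\begin{equation}\label{Xi}
\Xi(x,\sigma)=\tfrac12x^TG(\sigma)x-f^Tx-\tfrac12|\sigma|^2=\Pi(x)-\tfrac12|\sigma-\Lambda(x)|^2 .
\end{equation}
On $\cS_a=\{\sigma\in\R^m: f\in\range G(\sigma)\}$, the canonical dual function is $\Pi^d(\sigma)=\Xi(x,\sigma)$, where $x$ is any solution of $G(\sigma)x=f$. Let $\cS_a^+$ and $\cS_a^-$ be the subsets of $\cS_a$ where $G\succeq0$ and $G\prec0$, respectively. By concavity in $x$,
\begin{equation}\label{dualmax}
\Pi^d(\sigma)=\max_x\Xi(x,\sigma)\qquad\text{if }\sigma\in\cS_a\text{ and }G(\sigma)\preceq0 .
\end{equation}

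A \emph{critical pair} is a critical point $(\bx,\bs)$ of $\Xi$. This means $G(\bs)\bx=f$ and $\bs=\Lambda(\bx)$, or equivalently $\nabla\Pi(\bx)=0$ and $\bs=\Lambda(\bx)$. At such a pair $\Pi(\bx)=\Pi^d(\bs)$. Where $G$ is invertible, put $x(\sigma)=G(\sigma)^{-1}f$. Then $\nabla\Pi^d(\sigma)=\Lambda(x(\sigma))-\sigma$, so dual critical points also give critical pairs. The Hessians are
\begin{equation}\label{hess}
\nabla^2\Pi(x)=G(\Lambda(x))+F(x)F(x)^T,\qquad
\nabla^2\Pi^d(\sigma)=-F(x(\sigma))^TG(\sigma)^{-1}F(x(\sigma))-I .
\end{equation}
We call $y$ \emph{stable} if $\nabla\Pi(y)=0$ and $\nabla^2\Pi(y)\succeq0$. Every local minimizer is stable.

\begin{theorem}[Local triality \cite{GW}]\label{old}
Assume that all critical points of $\Pi$ are nondegenerate, and let $(\bx,\bs)$ be a critical pair. If $\bs\in\cS_a^+$, then $\Pi(\bx)=\min_{\R^n}\Pi=\max_{\cS_a^+}\Pi^d$. If $\bs\in\cS_a^-$, then $\bx$ is a local maximizer exactly when $\bs$ is. The same holds for local minimizers if $m=n$. If $m\ne n$, a local minimizer in the smaller space gives a local minimizer on an affine subspace of dimension $\min\{m,n\}$ in the larger one.
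\end{theorem}

The min-max statement needs no nondegeneracy, since it follows from
\begin{equation}\label{weak0}
\Pi^d(\sigma)\le\Xi(y,\sigma)\le\Pi(y)\qquad(y\in\R^n,\ \sigma\in\cS_a^+).
\end{equation}
Nor do the other two, if affine subspaces are replaced by submanifolds. The argument is the comparison of two partial maxima familiar from Toland's duality \cite{T}.

\begin{lemma}\label{local}
Let $(\bx,\bs)$ be any critical pair with $\bs\in\cS_a^-$.
\begin{enumerate}
\item[(a)] $\bx$ is a local maximizer of $\Pi$ if and only if $\bs$ is a local maximizer of $\Pi^d$.
\item[(b)] If $\bs$ is a local minimizer, then $\rank F(\bx)=m$ and $\bx$ minimizes $\Pi$ on an $m$-dimensional submanifold through $\bx$.
\item[(c)] If $\bx$ is a local minimizer, then $\rank F(\bx)=n$ and $\bs$ minimizes $\Pi^d$ on an $n$-dimensional submanifold through $\bs$.
\end{enumerate}
\end{lemma}

\begin{proof}
Near the pair, \eqref{Xi} and \eqref{dualmax} give
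\[
\Pi(x)\le\Pi^d(\Lambda(x)),\qquad \Pi^d(\sigma)\le\Pi(x(\sigma)),
\]
with equality at $\bx$ and $\bs$. This proves (a). The rank statements follow from \eqref{hess} and $G(\bs)\prec0$. In (b), the derivative $-G(\bs)^{-1}F(\bx)$ of $x(\cdot)$ is injective. So a small neighborhood of $\bs$ is mapped onto a submanifold, on which $\Pi\ge\Pi(\bx)$ by the second inequality. In (c), use $\Lambda$, whose derivative is $F(\bx)^T$, and the first inequality.
\end{proof}

A \emph{double-min pair} is a critical pair with $\bs\in\cS_a^-$ in which both $\bx$ and $\bs$ are local minimizers. By Lemma \ref{local}, it requires $m=n$ and $\det F(\bx)\neq0$. When $m=n$, it suffices that one of the two points is a local minimizer.

\begin{remark}[The global problem]
Three questions remain after Theorem \ref{old}. Are the extrema detected in $\cS_a^-$ the largest of their kind? Can the small neighborhoods be replaced by explicit sets? Can these extrema be computed by convex optimization, as in the min-max case?
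\end{remark}

\section{Global Triality Theory for Coupled Double Wells: Max-Min Theorem}

We begin with the case where $m=n$ and $B^k=\pm b_kb_k^T$ for linearly independent vectors $b_k$. Changing the signs of $B^k$ and $\sigma_k$ together alters nothing. In the coordinates $b_k^Tx$ we may thus assume $B^k=e_ke_k^T$, so that
\begin{equation}\label{lattice}
\Pi(x)=\frac18\sum_kx_k^4+\frac12x^TAx-f^Tx,\qquad G(\sigma)=A+\Sigma,\qquad F(x)=X .
\end{equation}
This is the lattice double-well energy. No sparsity or sign pattern is imposed on the coupling $A$ or the load $f$. Since $A\preceq G(\Lambda(x))$, there is no critical pair with $G\prec0$ unless $A\prec0$. Define
\[
\cS_{\min}=\{\sigma\in\cS_a:\ G(\sigma)\preceq0\preceq G(3\sigma)\}.
\]
This set is convex. Indeed, the conditions $\sigma\in\cS_a$, $G(\sigma)\preceq0$ describe the domain of the convex function $\sigma\mapsto\sup_x(\frac12x^TG(\sigma)x-f^Tx)$.

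We also introduce a program in the variables $t\in\R$, $\sigma,\lambda\in\R^n$ and $\Theta=\Theta^T\in\R^{n\times n}$. With $\circ$ denoting the entrywise product, let
\[
Q(u,v)=\tfrac1{12}u^TAu+\tfrac23u^TA\Sigma v+\tfrac13v^T(A\circ\Theta)v-f^T(\tfrac12u+\Sigma v)+\tfrac12\tr\Theta+\sum_k\lambda_k(u_kv_k-1),
\]
and consider
\begin{equation}\label{sdpmin}
\min\big\{t:\ \Theta\succeq\sigma\sigma^T,\ \ Q(u,v)\le t\ \text{ for all }u,v\in\R^n\big\}.
\end{equation}
The polynomial $Q$ is quadratic in $(u,v)$, with coefficients affine in the variables. So \eqref{sdpmin} is a semidefinite program with two matrix inequalities, of orders $n+1$ and $2n+1$.

\begin{theorem}[Max-Min Theorem]\label{maxmin}
Let $\Pi$ be given by \eqref{lattice} with $A\prec0$.

\noindent{\rm(A)} For every stable point $y$ and every $\sigma\in\cS_{\min}$,
\begin{equation}\label{weak}
\Pi(y)\le\Pi^d(\sigma),
\end{equation}
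with equality if and only if $\sigma=\Lambda(y)$.

\noindent{\rm(B)} Let $\bx$ be a local minimizer such that $\bs=\Lambda(\bx)$ satisfies $G(\bs)\preceq0$. Then $\nabla^2\Pi(\bx)\succ0$, the connected component $\cX_{\min}$ of $\{x:\nabla^2\Pi(x)\succeq0\}$ containing $\bx$ is convex, and
\begin{equation}\label{globalmin}
\max_{y\ \mathrm{stable}}\Pi(y)=\min_{x\in\cX_{\min}}\Pi(x)=\Pi(\bx)=\Pi^d(\bs)=\min_{\sigma\in\cS_{\min}}\Pi^d(\sigma).
\end{equation}
The last minimum is attained only at $\bs$. If $G(\bs)\prec0$, every stable point $y\ne\bx$ has $\Pi(y)<\Pi(\bx)$. In particular, there is at most one double-min pair.

\noindent{\rm(C)} In the situation of {\rm(B)}, the optimal value of \eqref{sdpmin} is $\Pi(\bx)$ and is attained. Every optimal solution has $\sigma=\bs$.
\end{theorem}

\begin{proof}
(A) For every $y$ we have $F(y)F(y)^T=Y^2=2B(\Lambda(y))$. Hence $\nabla^2\Pi(y)=G(3\Lambda(y))=A+\frac32Y^2$, and
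\begin{equation}\label{mix}
G(\sigma)+F(y)F(y)^T=\tfrac13G(3\sigma)+\tfrac23\nabla^2\Pi(y)\qquad\text{for all }\sigma .
\end{equation}
Let $y$ be stable. Since $A\prec0$, the matrix $Y$ is invertible. For any $\sigma\in\R^n$ put $s=\sigma-\Lambda(y)$ and $w=Y^{-1}s$. Then $G(\sigma)y-f=Ys$ and $w^TYs=w^TY^2w=|s|^2$. Expanding $\Xi$ in its first argument and using \eqref{Xi} and \eqref{mix}, we get
\begin{align}
\Xi(y+w,\sigma)&=\Pi(y)-\tfrac12|s|^2+w^TYs+\tfrac12w^TG(\sigma)w\notag\\
&=\Pi(y)+\tfrac13w^T\nabla^2\Pi(y)w+\tfrac16w^TG(3\sigma)w .\label{key}
\end{align}
If $\sigma\in\cS_{\min}$, the last two terms are nonnegative, and the left side is at most $\Pi^d(\sigma)$ by \eqref{dualmax}. This proves \eqref{weak}.

If equality holds, $w$ lies in the kernels of both $G(3\sigma)$ and $G(3\Lambda(y))$. Then $B(s)w=0$, and $|s|^2=y^TB(s)w=0$. Conversely, if $s=0$ then $(y,\sigma)$ is a critical pair and equality holds.

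(B) Since $G(3\bs)=\nabla^2\Pi(\bx)\succeq0$, we have $\bs\in\cS_{\min}$. Apply (A) once with $\sigma=\bs$ and once with $y=\bx$. This identifies the two ends of \eqref{globalmin} with $\Pi(\bx)$ and shows that $\bs$ is the only dual minimizer. A stable point $y$ with $\Pi(y)=\Pi(\bx)$ has $\Lambda(y)=\bs$, so $G(\bs)(y-\bx)=0$. If $G(\bs)\prec0$, this forces $y=\bx$.

Next, $\nabla^2\Pi(x)\succeq0$ holds exactly when $X$ is invertible and $\frac23X^{-2}\preceq(-A)^{-1}$. The function $t^{-2}$ is convex on each open half-line, so this condition defines a convex set in each open orthant. Thus $\cX_{\min}$ is convex and $\Pi$ is convex on it. The critical point $\bx$ therefore minimizes $\Pi$ there.

Finally, suppose that $\nabla^2\Pi(\bx)h=0$ with $h\ne0$. Put $z_k=-h_k^2/\bx_k$. From
\[
\Pi(\bx+v)-\Pi(\bx)=\tfrac12v^T\nabla^2\Pi(\bx)v+\tfrac12\sum_k\bx_kv_k^3+\tfrac18\sum_kv_k^4
\]
and $z^T\nabla^2\Pi(\bx)z\le\frac32\sum_kh_k^4$, we obtain
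\[
\Pi(\bx+th+t^2z)-\Pi(\bx)\le\tfrac12t^3\sum_k\bx_kh_k^3+\big(\tfrac34-\tfrac32+\tfrac18\big)t^4\sum_kh_k^4+O(|t|^5).
\]
The right side is negative for small $t$ of a suitable sign. This contradicts local minimality.

(C) If $\Theta=\sigma\sigma^T$ and $\lambda_k=\sigma_k^2$, direct expansion gives
\begin{equation}\label{Qid}
Q(u,v)=\Xi(\Sigma v+\tfrac12u,\sigma)-\tfrac16(\Sigma v-\tfrac12u)^TG(3\sigma)(\Sigma v-\tfrac12u).
\end{equation}
Hence each $\sigma\in\cS_{\min}$ yields a feasible point with $t=\Pi^d(\sigma)$. In particular, the value $\Pi(\bx)$ is achieved.

Now take any feasible point and any stable $y$. Set $u=y$ and $v_k=1/y_k$. The terms with $\lambda$ vanish. With $w$ as in (A), we have $\Sigma v-\frac12u=w$ and $\Sigma v+\frac12u=y+w$. So \eqref{key} and \eqref{Qid} give
\[
t\ge Q(u,v)=\Pi(y)+\tfrac13w^T\nabla^2\Pi(y)w+\tfrac13\tr\big[Y^{-1}\nabla^2\Pi(y)Y^{-1}(\Theta-\sigma\sigma^T)\big]\ge\Pi(y).
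\]
For $y=\bx$ this says $t\ge\Pi(\bx)$. Since $\nabla^2\Pi(\bx)\succ0$, equality forces $w=0$, that is, $\sigma=\bs$.
\end{proof}

\begin{remark}
Inequality \eqref{weak} is the counterpart of \eqref{weak0}. The same function $\Pi^d$ bounds all local minima from below on $\cS_a^+$ and from above on $\cS_{\min}$, whether or not the dual point is critical. Part (C) also settles existence: a double-min pair exists if and only if \eqref{sdpmin} has an optimal solution, its $\sigma$ lies in $\cS_a^-$, and $x(\sigma)$ is a critical point of $\Pi$ with $\Lambda(x(\sigma))=\sigma$ and positive definite Hessian.
\end{remark}

The weak double-min duality for $m<n$ has a global form as well.

\begin{corollary}
Let $m,n$ be arbitrary and let every $B^k$ have rank one. Then $\Pi^d$ has at most one local minimizer $\bs$ in $\cS_a^-$. If it exists, then $m\le n$, every critical point of $\Pi$ has Morse index at least $n-m$, and $x(\bs)$ is the unique highest critical point of index $n-m$.
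\end{corollary}

\begin{proof}
Let $\bs$ be such a minimizer. By Lemma \ref{local}(b), the $b_k$ are independent. We may assume $B^k=e_ke_k^T$ for $k\le m$, and then $A\preceq G(\bs)\prec0$. Maximizing over $x_{m+1},\dots,x_n$ replaces $A$ by a negative definite Schur complement. Up to an additive constant, this gives a problem \eqref{lattice} on $\R^m$ with the same set $\cS_a^-$ and the same dual function on it. Critical points and their values correspond, and the number of negative Hessian eigenvalues drops by $n-m$. Apply Lemma \ref{local}(b) and Theorem \ref{maxmin}(B) to the reduced problem.
\end{proof}

\section{Global Triality Theory for General Quartic Polynomial Optimization}

We now allow arbitrary symmetric $B^k$, and treat the double-max duality first. The relevant fact is that $\Xi$ is a cubic polynomial in $(x,\sigma)$. Ahmadi and Zhang \cite{AZ} showed that the local minimizers of a cubic form a convex set, satisfy a third-order condition on the kernel of the Hessian, and can be found by semidefinite programming. The next theorem carries their ideas over to the quartic $\Pi$; we give a direct proof with a single explicit matrix inequality. Let
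\begin{gather*}
\cD=\{(x,\sigma):G(\sigma)+F(x)F(x)^T\preceq0\},\qquad \cX_{\max}=\{x:\nabla^2\Pi(x)\preceq0\},\\
\cS_{\max}=\{\sigma:\ G(\sigma)x=f\text{ for some $x$ with }(x,\sigma)\in\cD\},
\end{gather*}
and consider the semidefinite program
\begin{equation}\label{sdpmax}
\min\left\{t:\ L(x,\sigma,t)=\begin{pmatrix}G(\sigma)&F(x)&Ax-2f\\F(x)^T&-I&-\sigma\\(Ax-2f)^T&-\sigma^T&-2f^Tx-6t\end{pmatrix}\preceq0\right\}.
\end{equation}

\begin{theorem}[Global Double-Max Theorem]\label{dmax}
Let $m,n$ be arbitrary, let $\bx$ be any local maximizer of $\Pi$, and put $\bs=\Lambda(\bx)$. Then $G(\bs)\preceq0$ and
\begin{equation}\label{globalmax}
\max_{\nabla\Pi(y)=0}\Pi(y)=\max_{x\in\cX_{\max}}\Pi(x)=\Pi(\bx)=\Pi^d(\bs)=\max_{\sigma\in\cS_{\max}}\Pi^d(\sigma).
\end{equation}
The point $(\bx,\bs,\Pi(\bx))$ solves \eqref{sdpmax}, and every solution has $\sigma=\bs$. If $G(\bs)\prec0$, then $\bx$ is nondegenerate, it is the only local maximizer, and \eqref{sdpmax} has no other solution.
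\end{theorem}

\begin{proof}
The Hessian $\nabla^2\Xi(x,\sigma)$ consists of the upper left four blocks of $L$ and is affine in $(x,\sigma)$. By Schur complements, $\cD=\{\nabla^2\Xi\preceq0\}$. So $\cD$ is convex and $\Xi$ is concave on it. By \eqref{hess}, the critical pair $\bar z=(\bx,\bs)$ lies in $\cD$. Hence $G(\bs)\preceq0$, and $\bar z$ maximizes $\Xi$ on $\cD$. All values of $\Pi$ on $\cX_{\max}$ and of $\Pi^d$ on $\cS_{\max}$ are values of $\Xi$ on $\cD$. This proves \eqref{globalmax} except for its first term.

Let $H=\nabla^2\Xi(\bar z)$. We claim that
\begin{equation}\label{ker}
(h,s)\in\ker H\quad\Longrightarrow\quad s=0,\quad G(\bs)h=0 .
\end{equation}
Such a vector has $s=F(\bx)^Th$ and $\nabla^2\Pi(\bx)h=0$. Therefore
\[
\Pi(\bx+th)-\Pi(\bx)=t^3s^T\Lambda(h)+\tfrac12t^4|\Lambda(h)|^2 ,
\]
and local maximality forces $\Lambda(h)=0$. Then $\Pi$ is constant on this line, so $\bx+th$ is a local maximizer for all small $t$. Its criticality reads $G(\bs+ts)(\bx+th)=f$. The coefficient of $t^2$ gives $B(s)h=0$, whence $|s|^2=\bx^TB(s)h=0$. The coefficient of $t$ now gives $G(\bs)h=0$.

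For $z=(x,\sigma)$ and $\zeta\in\R^{n+m}$, define $\psi_z(\zeta)=6\Xi(\zeta)+2\nabla\Xi(\zeta)^T(z-\zeta)$. The terms cubic in $\zeta$ cancel, and expansion gives
\[
\psi_z(\zeta)-6t=\begin{pmatrix}\zeta\\1\end{pmatrix}^TL(z,t)\begin{pmatrix}\zeta\\1\end{pmatrix}.
\]
Thus $(z,t)$ is feasible exactly when $\psi_z\le6t$ everywhere. Evaluating at critical pairs shows that each feasible $t$ is at least each critical value of $\Pi$. On the other hand, Taylor's formula gives
\[
\psi_{\bar z}(\bar z+\delta)=6\Pi(\bx)+\delta^TH\delta\le6\Pi(\bx).
\]
So $(\bar z,\Pi(\bx))$ is optimal, and $\Pi(\bx)$ is the largest critical value.

For any optimal $z$, the point $\bar z$ maximizes $\psi_z$. Hence $0=\nabla\psi_z(\bar z)=2H(z-\bar z)$, and \eqref{ker} gives $\sigma=\bs$. If $G(\bs)\prec0$, then \eqref{ker} gives $H\prec0$, so $\nabla^2\Pi(\bx)\prec0$ and $z=\bar z$. Every local maximizer supplies an optimal solution, so $\bx$ is the only one.
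\end{proof}

We return to the double-min duality. \emph{For the rest of this section, $m=n$ and $\det F\not\equiv0$}; otherwise there are no double-min pairs. Say that $(B^1,\dots,B^n)$ has the \emph{largest-minimum property} if, for all $\beta,d,A,f$ in \eqref{orig} and every double-min pair $(\bx,\bs)$, no local minimizer of $\Pi$ has a value above $\Pi(\bx)$.

Let $x$ be a critical point of $\Pi$ and let $y$ be arbitrary. Write
\begin{equation}\label{not}
P=-G(\Lambda(x)),\quad h=y-x,\quad s=\Lambda(y)-\Lambda(x),\quad M=F(y)F(y)^T+B(s).
\end{equation}
Then \eqref{Xi} with $\sigma=\Lambda(x)$ yields
\begin{equation}\label{two}
\Pi(y)-\Pi(x)=\tfrac12|s|^2-\tfrac12h^TPh,\qquad \nabla\Pi(y)=F(y)s-Ph,\qquad \nabla^2\Pi(y)=M-P .
\end{equation}

Failure of the property will come from points with equal measures. Call $(x,y)$ a \emph{twin pair} if $\Lambda(x)=\Lambda(y)$, $y\ne\pm x$, and $F(x)$, $F(y)$ are invertible. Define the cubic form
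\[
\kappa_y(a)=w^TB(e)w,\qquad\text{where } e=F(y)^{-1}a,\quad w=F(y)^{-T}e .
\]
A twin pair is \emph{obstructing} if some $a\perp y-x$ satisfies
\begin{equation}\label{obs}
|F(x)^{-1}a|<|F(y)^{-1}a|,\qquad\kappa_y(a)\ne0 .
\end{equation}

\begin{lemma}\label{obstruction}
Let $(x,y_0)$ be an obstructing twin pair. Then there are $A$ and $f$ for which $(x,\Lambda(x))$ is a double-min pair and $\Pi$ has a local minimizer $y$ with $\Pi(y)>\Pi(x)$. Both minimizers are nondegenerate.
\end{lemma}

\begin{proof}
Take $a_0$ as in \eqref{obs}. Scale it and choose its sign so that $e_0=F(y_0)^{-1}a_0$ is a unit vector and $\kappa_{y_0}(a_0)>0$. For unit vectors $e$ near $e_0$ and small $t>0$, the inverse function theorem gives $y=y_0+O(t)$ with $\Lambda(y)-\Lambda(x)=s=te$. Define $h$ and $M$ by \eqref{not}, and put $a=F(y)s$ and $\rho=h^Ta$. Then $M\succ0$ and
\[
a^TM^{-1}a=s^T\big(I+F(y)^{-1}B(s)F(y)^{-T}\big)^{-1}s=t^2-t^3\kappa_{y_0}(F(y_0)e)+O(t^4).
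\]
So there is $\gamma>0$ such that, for all $e$ in a fixed neighborhood of $e_0$ and all small $t$,
\[
a^TM^{-1}a\le t^2-\gamma t^3,\qquad |F(x)^{-1}a|^2\le(1-\gamma)t^2 .
\]
Also $\rho=t\,\ell(e)+O(t^2)$, where $\ell(e)=(y_0-x)^TF(y_0)e$ is a nonzero linear form vanishing at $e_0$. Fix a short arc of unit vectors through $e_0$ along which $\ell$ changes sign. For small $t$, we have $\rho<0$ at one end and $\rho>t^2$ at the other. Choose $e$ on the arc with $\rho=t^2-\gamma t^3/2$. Then
\begin{equation}\label{window}
\max\big\{a^TM^{-1}a,\ a^T(F(x)F(x)^T)^{-1}a\big\}<\rho<|s|^2 .
\end{equation}
Put
\[
P=\frac{aa^T}{\rho}+\eta\Big(I-\frac{hh^T}{|h|^2}\Big),\qquad\eta>0 .
\]
Then $P\succ0$ and $Ph=a$. For small $\eta$, \eqref{window} gives $P\prec M$ and $P\prec F(x)F(x)^T$.

Set $A=-P-B(\Lambda(x))$ and $f=-Px$. Then $x$ is critical, $G(\Lambda(x))=-P\prec0$ and $\nabla^2\Pi(x)\succ0$. By Lemma \ref{local} it gives a double-min pair. By \eqref{two}, $y$ is critical, $\nabla^2\Pi(y)\succ0$, and $\Pi(y)-\Pi(x)=\frac12(|s|^2-\rho)>0$.
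\end{proof}

\begin{theorem}[Classification Theorem]\label{class}
Let $m=n$ and $\det F\not\equiv0$.

\noindent{\rm(A)} Suppose that every $B^k$ is semidefinite. Then the largest-minimum property holds if and only if $n\le2$ or every $B^k$ has rank one. In these cases there is at most one double-min pair, and if it exists, all other local minimizers have strictly smaller values.

\noindent{\rm(B)} Let $n\ge3$. For all $n$-tuples of symmetric matrices outside a nowhere dense set of measure zero, the property fails, even with unit weights.
\end{theorem}

\begin{proof}
(A) After changing signs, assume $B^k\succeq0$. A common null vector of the $B^k$ would be orthogonal to every column of every $F(x)$, so $\sum_kB^k\succ0$. If all $B^k$ have rank one, as is automatic for $n=1$, the assertions follow from Theorem \ref{maxmin}(B). For $n=2$ they follow from Lemma \ref{plane} in the Appendix. In the remaining case, Lemma \ref{structure} provides weights for which there is an obstructing twin pair, and Lemma \ref{obstruction} applies.

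(B) Let $N=n^2(n+1)/2$ be the dimension of the space of tuples $\mathbf B=(B^1,\dots,B^n)$. Consider
\[
\cZ=\{(\mathbf B,x,y):\ y\ne\pm x,\ \Lambda(x)=\Lambda(y)\}.
\]
For fixed $y\ne\pm x$, each $B^k$ is confined to a hyperplane. Thus $\cZ$ is a vector bundle over a connected open subset of $\R^{2n}$. It is a connected semialgebraic analytic manifold of dimension $N+n$.

Let $\cZ_0\subset\cZ$ consist of the triples for which $\det F(x)\det F(y)=0$, or for which one of the three forms
\[
|F(x)^{-1}a|^2-|F(y)^{-1}a|^2,\qquad\kappa_x(a),\qquad\kappa_y(a)
\]
vanishes identically on $(y-x)^\perp$. After clearing denominators, each of these conditions is given by polynomial equations. None holds on all of $\cZ$. This follows from the symmetry in $x,y$ and from Lemma \ref{structure}, applied to $B^1=I$ and $B^k=e_ke_k^T$ for $k\ge2$. Hence $\dim\cZ_0<N+n$.

Project $\cZ$ to the space of tuples. We use Sard's theorem and the fiber dimension formula for semialgebraic maps \cite{BCR}. For $\mathbf B$ outside a semialgebraic set of dimension less than $N$, the fiber of $\cZ$ is empty or an $n$-dimensional manifold, and the fiber of $\cZ_0$ has dimension less than $n$.

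By Hopf's theorem \cite{H}, every symmetric bilinear map $\R^n\times\R^n\to\R^n$ with $n\ge3$ vanishes at some pair of nonzero vectors. So there are $c,h\ne0$ with $c^TB^kh=0$ for all $k$, and $(c-h,c+h)$ lies in the fiber of $\cZ$. That fiber is therefore nonempty and contains a point outside $\cZ_0$. After exchanging $x$ and $y$ if necessary, the first form is negative on a nonempty open subset of $(y-x)^\perp$, and $\kappa_y$ is nonzero somewhere in that subset. Lemma \ref{obstruction} completes the proof.
\end{proof}

\begin{remark}
The failure described by Lemma \ref{obstruction} persists under small changes of all the data, because both minimizers are nondegenerate and all inequalities are strict. By Sard's theorem, a small change of $f$ makes every critical point nondegenerate. So the failure occurs under the hypotheses of \cite{GW}.
\end{remark}

\section{Numerical Examples}

\noindent\textbf{Example 1 (dense coupling).}
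Let $P$ be any symmetric matrix with $0\prec P\prec I$, and let $\mathbf 1=(1,\dots,1)^T$. In \eqref{lattice} take $A=-P-\frac12I$ and $f=-P\mathbf 1$. Then $(\mathbf 1,\frac12\mathbf 1)$ is a critical pair with $G=-P$ and $\nabla^2\Pi=I-P$. For small $P$, the implicit function theorem gives $2^n$ local minimizers near $\{\pm1\}^n$. For every admissible $P$, Theorem \ref{maxmin} shows that $\mathbf 1$ is strictly higher than all other local minimizers.

\medskip
\noindent\textbf{Example 2 (no load, singular $G$).}
In \eqref{lattice} take $n=2$, $f=0$ and $A=-\left(\begin{smallmatrix}5&1\\1&5\end{smallmatrix}\right)$. Then $\Pi^d(\sigma)=-\frac12|\sigma|^2$. The critical points $\pm\sqrt{12}\,(1,1)$ have $\sigma=(6,6)\in\cS_a^+$ and give the global minimum $-36$. The critical points $\pm\sqrt8\,(1,-1)$ have $\sigma=(4,4)$, with
\[
G(\sigma)=-\begin{pmatrix}1&1\\1&1\end{pmatrix}\preceq0,\qquad G(3\sigma)=\begin{pmatrix}7&-1\\-1&7\end{pmatrix}\succ0 .
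\]
Theorem \ref{old} does not apply to them. By Theorem \ref{maxmin} they give the largest local minimum, $-16$. By Theorem \ref{dmax}, the origin is the only local maximizer.

\medskip
\noindent\textbf{Example 3 (indefinite measures).}
Let $m=n=2$ and
\[
B^1=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad B^2=\begin{pmatrix}0&2\\2&0\end{pmatrix},\quad A=-\Diag(2,\tfrac12),\quad f=-\varepsilon(1,1)^T .
\]
For $\varepsilon=0$, the following two points are critical:
\[
\begin{array}{c|c|c|c}
x&G(\Lambda(x))&\nabla^2\Pi(x)&\Pi(x)\\\hline
(2,0)&\Diag(0,-5/2)&\Diag(4,27/2)&-2\\
(0,1)&\Diag(-5/2,0)&\Diag(3/2,1)&-1/8
\end{array}
\]
Both continue to nondegenerate local minimizers for small $\varepsilon>0$. At either one, let $\nu$ be the eigenvalue of $G$ near zero, with unit eigenvector $e$ near $x/|x|$. Then $\nu\,e^Tx=e^Tf<0$, so $G\prec0$. We obtain two double-min pairs with different values. Thus semidefiniteness cannot be dropped from Theorem \ref{class}(A). For even $n$, a sum of independent copies has at least $2^{n/2}$ double-min pairs.

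\section{Appendix}

This section proves the two lemmas used for Theorem \ref{class}. In both, $m=n$, every $B^k$ is positive semidefinite, and $\det F\not\equiv0$. As noted above, $\sum_kB^k\succ0$.

\begin{lemma}\label{plane}
Let $n=2$ and let $(x,\Lambda(x))$ be a double-min pair. Then $\Pi(y)<\Pi(x)$ for every stable point $y\ne x$.
\end{lemma}

\begin{proof}
Diagonalize $B^1$ and $B^2$ by a common congruence. Then $\Lambda(x)=\frac12C(x_1^2,x_2^2)^T$ and $F(x)=XC^T$, where $C$ is invertible with nonnegative entries. So $K=C^TC$ is positive definite with $K_{12}\ge0$. Since $F(x)$ is invertible, $x_1x_2\ne0$. With the notation \eqref{not}, put
\[
\Delta_k=\tfrac12(y_k^2-x_k^2),\qquad u=K\Delta,\qquad r_k=y_k/x_k,\qquad\mu_k=u_kh_k^2 .
\]
Then $B(s)=\Diag(u)$ and $|s|^2=u^T\Delta$. By \eqref{hess} and \eqref{two},
\[
Ph=Yu,\qquad0\prec P\preceq XKX,\qquad P\preceq M=YKY+\Diag(u).
\]
Since $y_kh_k=\Delta_k+\frac12h_k^2$, it follows that
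\[
h^TPh=|s|^2+\tfrac12(\mu_1+\mu_2),\qquad\Pi(x)-\Pi(y)=\tfrac14(\mu_1+\mu_2).
\]
For every $w$, and for $R=M$ or $R=XKX$,
\[
0\le(h-w)^TP(h-w)\le|s|^2+\tfrac12(\mu_1+\mu_2)-2w^TYu+w^TRw .
\]
Let $\phi(r)=(1+r)^2/(4r^2)$. The choice $w=Y^{-1}\Delta$, $R=M$, and the choices $w=\pm X^{-1}\Delta$, $R=XKX$, give
\begin{align}
\textstyle\sum_k\mu_k\big(\frac12+\phi(r_k)\big)&\ge0\qquad\text{if }r_1,r_2\ne0,\label{t1}\\
\textstyle-\sum_k\mu_k\big(\frac12+r_k\big)&\ge0,\label{t2}\\
\textstyle\sum_k\mu_k\big(\frac12-\frac{(1+r_k)^2}{1-r_k}\big)&\ge0\qquad\text{if }r_1,r_2\ne1.\label{t3}
\end{align}

Suppose that $\mu_1+\mu_2\le0$. Since $F(y)s=Ph\ne0$, we have $s\ne0$. As $\mu_k=0$ implies $u_k\Delta_k=0$, the $\mu_k$ are not both zero. We may thus assume $\mu_2<0$, so $u_2<0$. Because $M\succ0$, we have $y_k\ne0$ whenever $u_k\le0$. If $u_1\le0$, then \eqref{t1} applies and is violated. Hence $u_1>0>u_2$.

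From $\Delta=K^{-1}u$ and $K_{12}\ge0$ we get $\Delta_1>0>\Delta_2$. Consequently
\[
|r_1|>1>|r_2|>0,\qquad0<\mu_1\le-\mu_2 .
\]
Now \eqref{t1} gives $\phi(r_2)\le\phi(r_1)<1$. Since $\phi>1$ on $(0,1)$, we have $-1<r_2<0$.

If $r_1>1$, add \eqref{t1} and \eqref{t2} to get $\sum_k\mu_k(\phi(r_k)-r_k)\ge0$. Both terms are negative, a contradiction. If $r_1<-1$, add twice \eqref{t1} to \eqref{t3} to get
\[
\frac32(\mu_1+\mu_2)+\sum_k\mu_k\frac{(1+r_k)^3(1-2r_k)}{2r_k^2(1-r_k)}\ge0 .
\]
The first term is nonpositive and both terms of the sum are negative, again a contradiction. So $\mu_1+\mu_2>0$.
\end{proof}

\begin{lemma}\label{structure}
Let $n\ge3$ and suppose that some $B^k$ has rank at least two. Then, for some positive weights, the family $(\sqrt{\beta_k}B^k)_k$ has an obstructing twin pair.
\end{lemma}

\begin{proof}
Suppose not. By a linear change of coordinates, which preserves \eqref{obs}, assume $\sum_kB^k=I$. Twin pairs do not depend on the weights. For a twin pair $(x,y)$ put
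\[
h=y-x,\qquad c=y+x,\qquad p_k=h^TB^kh,\qquad q_k=c^TB^kc .
\]
Then $c^TB^kh=0$ for all $k$, and $p,q$ are nonzero vectors with nonnegative entries. The sum $p+q=8\Lambda(x)$ has positive entries, because $B^kx\ne0$. Replacing $x$ by $-x$ gives another twin pair and exchanges $(h,p)$ with $(c,q)$.

\smallskip
\emph{Step 1: for each twin pair there is $z\in\R^n$ such that}
\begin{equation}\label{alt}
\text{either}\quad B^kh=p_kz\ \text{ for all }k,\qquad\text{or}\quad B^kc=p_kz\ \text{ whenever }p_k>0 .
\end{equation}
Write $a=F(y)e$. Since $F(y)^Th=p/2$, the condition $a\perp h$ means $e\perp p$. With the weights $\beta=\Diag(\beta_k)$, the matrix $F$ becomes $F\beta^{1/2}$, and \eqref{obs} becomes
\begin{equation}\label{obsw}
\sum_k\beta_k^{-1}\big[(F(x)^{-1}a)_k^2-(F(y)^{-1}a)_k^2\big]<0,\qquad w^TB(e)w\ne0\ \text{ for }w=F(y)^{-T}\beta^{-1}e .
\end{equation}

We check that $w^TB(e)w$ is a nonzero polynomial in $(e,\beta^{-1})\in p^\perp\times\R^n$. Note that $B(e)\ne0$ for $e\ne0$, since $B(e)y=F(y)e$. If $p$ has at least two nonzero entries, choose $e\perp p$ with no zero entry. Then $w$ runs through $\R^n$ as $\beta^{-1}$ does. Otherwise, say only $p_1$ is nonzero, and choose $e=(0,1,\dots,1)$. Then $w$ runs through the hyperplane $y^TB^1w=0$. This hyperplane does not contain $h$, and $B(e)h=0$ by semidefiniteness. So the form $B(e)$ does not vanish on it.

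The second condition in \eqref{obsw} therefore holds on a dense set. By our supposition, the sum in \eqref{obsw} is nonnegative for all $a\perp h$ and all positive weights. Exchanging $x$ and $y$ shows that it is zero, so each bracket vanishes on $h^\perp$. Two linear forms with equal squares agree up to sign. Hence there is $E=\Diag(\epsilon_k)$ with $\epsilon_k=\pm1$ such that $F(y)e=F(x)Ee$ for all $e\perp p$. Equivalently $F(y)-F(x)E=zp^T$ for some $z$, that is,
\[
B^kh=p_kz\ \text{ if }\epsilon_k=1,\qquad B^kc=p_kz\ \text{ if }\epsilon_k=-1 .
\]
If $\epsilon_k=-1$ whenever $p_k>0$, the second alternative in \eqref{alt} holds. Otherwise, pairing the first equation with $h$ gives $h^Tz=1$. An index with $\epsilon_j=-1$ would then have $p_j=h^TB^jc=0$, hence $B^jc=0$ and $p_j+q_j=0$. This is impossible, so the first alternative holds.

\smallskip
\emph{Step 2: there is a finite union $\mathcal E$ of subspaces of dimension at most two such that, if $\Lambda(x)\notin\mathcal E$, then $p_kq_k=0$ for all $k$.}

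Suppose that $p_jq_j>0$ for some $j$. Since $F(c)-F(h)=2F(x)$ has rank at least three, we may assume $\rank F(h)\ge2$, replacing $x$ by $-x$ if necessary. Then the second alternative in \eqref{alt} holds. Pairing it with $c$ gives $q_k=\theta p_k$ whenever $p_k>0$, where $\theta=c^Tz=q_j/p_j>0$. It follows that all $q_k$ are positive.

Apply \eqref{alt} to $(-x,y)$. Its second alternative would now give $\rank F(h)\le1$. So $B^kc=q_kz'$ for all $k$ and some $z'$. Summing over $k$ yields $c=|c|^2z'$. Thus $q_k/|c|^2$ is an eigenvalue of $B^k$ for every $k$, and $q$ lies on one of finitely many rays determined by the family. The same is true of $p$, which is obtained from $q/\theta$ by setting some entries to zero. Since $8\Lambda(x)=p+q$, the claim follows.

\smallskip
\emph{Step 3: splitting into blocks.}
Choose an orthogonal decomposition $\R^n=\bigoplus_iU_i$ into nonzero subspaces, and a partition of the indices into sets $J_i$, such that $\range B^k\subset U_i$ for $k\in J_i$. Take the number of parts as large as possible. Then $\sum_{k\in J_i}B^k$ is the orthogonal projection onto $U_i$, and $\dim U_i=|J_i|$ because $\det F\not\equiv0$. By hypothesis, some part $(U,J)$ has dimension $l\ge2$.

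The map $\Lambda$ is a local diffeomorphism off a null set, so preimages of null sets are null. By Sard's theorem and $n\ge3$, for almost every $x$ the vector $\Lambda(x)$ is a regular value of $\Lambda$ outside $\mathcal E$. Fix such an $x$, and let $x_U\ne0$ be its component in $U$.

The map $(\Lambda_k)_{k\in J}$ sends the sphere $\{u\in U:|u|=|x_U|\}$ into an affine hyperplane of $\R^J$. It induces a smooth map $\R\mathrm P^{l-1}\to\R^{l-1}$, for which the image of $x_U$ is a regular value. This map is not onto, so its degree modulo two is zero and every regular fiber has even cardinality \cite{M}. Hence some $y_U\in U$ with $y_U\ne\pm x_U$ has the same image. With $y=x-x_U+y_U$, we obtain a twin pair $(x,y)$.

For $J'\subset J$, let $N(J')=\{u\in U:B^ku=0\text{ for all }k\in J'\}$. Take $J'=\{k:p_k>0\}$. By Step 2 and semidefiniteness,
\[
0\ne y_U+x_U\in N(J'),\qquad0\ne y_U-x_U\in N(J\setminus J').
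\]
So almost every point of $U$ lies in one of the finitely many subspaces $N(J')+N(J\setminus J')$ whose two summands are nonzero. One of these subspaces must equal $U$. Its summands are orthogonal, since $\sum_{k\in J'}B^k$ acts on them as $0$ and as the identity. Therefore $\range B^k\subset N(J\setminus J')$ for $k\in J'$, and $\range B^k\subset N(J')$ for $k\in J\setminus J'$. This refines the decomposition, contrary to its choice.
\end{proof}

\section{Concluding Remarks}

The two dualities on $\cS_a^-$ look alike locally but differ globally. The double-max duality always gives the largest critical value. For semidefinite measures, the double-min duality is guaranteed to give the largest local minimum exactly when $n\le2$ or the measures have rank one. In the rank-one case it belongs to a max-min duality on the convex set $\cS_{\min}$, and each of the three extrema of triality theory, when present, is determined by a convex program.

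Two questions are not settled here. Families containing indefinite matrices are treated only generically for $n\ge3$, and by an example for $n=2$. Also, when no stable point has $G\preceq0$, inequality \eqref{weak} is strict, and we have not estimated the gap.

\begin{thebibliography}{99}
\bibitem{AZ} A. A. Ahmadi and J. Zhang, \emph{Complexity aspects of local minima and related notions}, Adv. Math. 397 (2022); arXiv:2008.06148.
\bibitem{BCR} J. Bochnak, M. Coste and M.-F. Roy, \emph{Real Algebraic Geometry}, Springer, 1998.
\bibitem{CG} Y. Chen and D. Y. Gao, \emph{Global solutions to nonconvex optimization of 4th-order polynomial and log-sum-exp functions}, arXiv:1308.4732.
\bibitem{Gao} D. Y. Gao, \emph{Duality Principles in Nonconvex Systems: Theory, Methods and Applications}, Kluwer, 2000.
\bibitem{GRL} D. Y. Gao, N. Ruan and V. Latorre, \emph{Canonical duality-triality theory: bridge between nonconvex analysis/mechanics and global optimization in complex systems}, arXiv:1410.2665.
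\bibitem{GS} D. Y. Gao and G. Strang, \emph{Geometric nonlinearity: potential energy, complementary energy, and the gap function}, Quart. Appl. Math. 47 (1989), 487--504.
\bibitem{GW} D. Y. Gao and C. Wu, \emph{On the triality theory for a quartic polynomial optimization problem}, arXiv:1110.0293.
\bibitem{GW2} D. Y. Gao and C. Wu, \emph{Triality theory for general unconstrained global optimization problems}, arXiv:1104.2970.
\bibitem{H} H. Hopf, \emph{Systeme symmetrischer Bilinearformen und euklidische Modelle der projektiven R\"aume}, Vierteljschr. Naturforsch. Ges. Z\"urich 85 (1940), 165--177.
\bibitem{M} J. Milnor, \emph{Topology from the Differentiable Viewpoint}, University Press of Virginia, 1965.
\bibitem{MG} D. M. Morales Silva and D. Y. Gao, \emph{Complete solutions and triality theory to a nonconvex optimization problem with double-well potential in $\R^n$}, arXiv:1110.0285.
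\bibitem{T} J. F. Toland, \emph{A duality principle for non-convex optimisation and the calculus of variations}, Arch. Rational Mech. Anal. 71 (1979), 41--61.
\bibitem{XSFX} Y. Xia, R.-L. Sheu, S.-C. Fang and W. Xing, \emph{Double well potential function and its optimization in the $n$-dimensional real space, Part II}, arXiv:1404.1963.
\bibitem{Z} C. Z\u alinescu, \emph{On unconstrained optimization problems solved using CDT and triality theory}, arXiv:1810.09009.
\end{thebibliography}

\end{document}
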